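# Weak Agnostic Learning of Conjunctions Is Hard on a Fixed Distribution, Even with Polynomially Many Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Schapire and Sellie proved that conjunctions cannot be efficiently agnostically learned by conjunctions unless RP = NP, even if the target is a known DNF formula. We show, under the same assumption, that a much easier task is also intractable. The distribution on $\{0,1\}^n$ is fixed in advance, the target is a known read-once monotone 2-DNF formula, and some conjunction has error at most $2^{-(\log n)^{1-\gamma}}$. The learner may output any function of $n^c$ halfspaces, and needs only an inverse polynomial advantage over random guessing. Earlier NP-hardness results allowed a constant number of halfspaces and let the reduction choose the distribution. We also prove a lower bound for every product distribution of sufficient min-entropy. It shows that on the uniform distribution, under the exponential time hypothesis, exhaustive search for a conjunction is essentially optimal.

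**Keywords:** agnostic learning, conjunctions, halfspaces, distribution-specific learning, hardness of approximation

## 1. Introduction

A hardness result for agnostic learning usually leaves the algorithm designer several ways out. One can enlarge the hypothesis class, settle for weak predictions on nearly noiseless data, or assume something about the distribution of instances. All three are left open by the theorem of Kearns, Schapire and Sellie (1994, Theorem 2) that finding a nearly optimal conjunction is NP-hard, even for a known target in disjunctive normal form (DNF).

In this paper we show that the problem remains hard when all three are used together. For every $\gamma>0$ we give a constant $c>0$ and one explicit distribution for each dimension $n$. On this distribution it is NP-hard to tell whether some conjunction has error at most $2^{-(\log n)^{1-\gamma}}$, or every function of $n^c$ halfspaces has error at least $1/2-n^{-c}$. Only the labels depend on the input to the reduction.

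The theorem of Kearns, Schapire and Sellie has been strengthened several times. Feldman, Gopalan, Khot and Ponnuswami (2009) proved, for each constant $\epsilon>0$, that it is hard to find a conjunction of error $1/2-\epsilon$ when one of error $\epsilon$ exists. Assuming that NP has no quasi-polynomial algorithms, they also ruled out approximating the least error within a factor $2^{(\log n)^{1-\gamma}}$. The first result was extended to halfspace hypotheses by Feldman, Guruswami, Raghavendra and Wu (2012).

The closest work to ours is that of Ghoshal and Saket (2021), who allow any function of a constant number of halfspaces, with constant error and constant advantage. We improve each of these three parameters, and we fix the distribution, which in all of these reductions varies with the instance. Ghoshal and Saket also treat noiseless 2-term DNF, which we do not. Hardness for completely unrestricted hypotheses is known at small excess error under cryptographic assumptions (Daniely & Vardi, 2021; Vardi, 2026); such results are incomparable with ours.

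Our proof draws on several sources. Fixing the distribution is analogous to the universal factor graphs of Feige and Jozeph (2012). The algebraic construction adapts the low-error proof systems of Dinur, Fischer, Kindler, Raz and Safra (2011) and Dinur, Harsha and Kindler (2015), viewed as covering problems in the manner of Dinur and Safra (2004). We give it in full because we need each test to depend on the input through only one field element. Anticoncentration also appears in the earlier work on halfspaces. The new step here is a reduction in which one source of noise, chosen without reference to the input, hides the label from polynomially many halfspaces at once.

Section 2 gives definitions and the results we quote. Section 3 derives the main theorem from a statement about covering, which is proved in Section 4. Section 5 treats product distributions, and Section 6 lists open problems.

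## 2. Definitions and models

### 2.1. Learning on a fixed distribution

The *error* of a hypothesis $h$ with respect to a target $f$ and a distribution $D$ on $\{0,1\}^n$ is $\mathbf{Pr}_{x\in D}[h(x)\ne f(x)]$. The touchstone class $\mathcal T$ is always the class of conjunctions of literals, and $opt(\mathcal T)$ is the least error of a conjunction. To learn with *accuracy* $\epsilon$ is to find, with probability at least $2/3$, a hypothesis of error at most $opt(\mathcal T)+\epsilon$.

Our lower bounds apply to learners that are designed for one sequence of distributions $D_n$ and are handed a DNF formula for $f$. Such learners can produce their own examples and answer their own membership queries.

A *halfspace* is the indicator of an inequality $w\cdot x\ge\theta$ with arbitrary real coefficients. A *function of $\ell$ halfspaces* is an arbitrary boolean function applied to the values of $\ell$ halfspaces. Examples include $\ell$-term DNF formulas, and threshold networks of any size and depth in which only $\ell$ gates read the input. Logarithms are base 2, and the degree of a polynomial is its total degree.

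### 2.2. Quoted results

We use Hoeffding's inequality, the Schwartz–Zippel lemma, and the following three facts.

**Fact 1** (Erdős, 1945). *Let $b_1,\dots,b_k$ be independent fair bits, and let $|w_i|\ge w>0$ for all $i$. Then $\sum_i w_ib_i$ lies in any given half-open interval of length $w$ with probability at most $k^{-1/2}$.*

**Fact 2** (Arora & Sudan, 2003). *There is a constant $c_0$ with the following property. Let $F$ be a prime field with $|F|\ge(2dM/\rho)^{c_0}$, and let $g:F^M\to F$. Suppose that, on average over the lines of $F^M$, the best univariate polynomial of degree at most $d$ agrees with $g$ on at least a fraction $\rho$ of the line. Then some polynomial of degree at most $d$ agrees with $g$ on at least a fraction $(\rho/2)^{c_0}$ of $F^M$.*

**Fact 3** (Gabber & Galil, 1981; Alon, Feige, Wigderson & Zuckerman, 1995). *Given an integer $H\ge2$ and a set $\Omega$ of square cardinality, one can construct in time polynomial in $H$ and $|\Omega|$ a regular multigraph on $\Omega$ of degree $H^{O(1)}$ with the following property. For every subset of density $\mu$, at most a fraction $(\mu+1/H)^m$ of the walks with $m$ vertices stay in the subset.*

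## 3. Intractability of weak agnostic learning

### 3.1. Covering systems

A *covering system* consists of:

- finite sets $E$ of *entries*, $V$ of *questions*, $K$ of *classes* and $A$ of *answers*;
- a distribution $\nu$ on $E$;
- a set $T(v,\sigma,\alpha)\subseteq E$ for every $(v,\sigma,\alpha)\in V\times K\times A$.

A *selection* is a map $s:V\to K$. A set $S\subseteq E$ *covers* the question $v$ under $s$ if $T(v,s(v),\alpha)\subseteq S$ for some $\alpha$.

THEOREM 1 *Fix an integer $r\ge2$. For sufficiently large $m$, let $H=2^{m^{r-1}}$ and $N=H^m$. In time polynomial in $N$ one can construct, from $m$ alone, a covering system and an integer $R$ with $H\le R\le N^{O(1)}$. In the same time one can map any 3-CNF formula $\varphi$ on at most $N$ variables to a selection $s_\varphi$ under which the following hold.*

1. *If $\varphi$ is satisfiable, some $S$ with $\nu(S)\le1/R$ covers every question.*
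2. *If $\varphi$ is unsatisfiable, every $S$ with $\nu(S)\le H/R$ covers at most a fraction $N^{-1/2}$ of the questions.*

The proof occupies Section 4.

### 3.2. Conjunctions and functions of halfspaces

We can now prove our main result.

THEOREM 2 *For every $\gamma\in(0,1)$ there are a constant $c>0$ and distributions $D_n$ on $\{0,1\}^n$, samplable in expected polynomial time, with the following property. Given a sufficiently large $n$ and a 3-CNF formula $\varphi$ on at most $n^c$ variables, one can construct in deterministic time polynomial in $n$ a read-once monotone 2-DNF formula $f$ such that, with respect to $f$ and $D_n$:*

1. *If $\varphi$ is satisfiable, some monotone conjunction has error at most $2^{-(\log n)^{1-\gamma}}$ and never errs on a negative example.*
2. *If $\varphi$ is unsatisfiable, every function of at most $n^c$ halfspaces has error at least $1/2-n^{-c}$.*

**Proof:** The idea is to write the label on the variables of one random question, and to randomize all variables that involve certain randomly chosen entries. A cheap cover gives a conjunction that reads the label and usually avoids the noise. If there is no cheap cover, the noise almost always reaches many of the heaviest variables of a halfspace, and these drown out the label.

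Fix an integer $r>1/\gamma$, and take the covering system of Theorem 1. Let $\delta=N^{-1/2}$ and $J=|A|^3N^2$. A *slot* is a pair $(v,i)\in V\times\{1,\dots,J\}$. Each slot has a marker variable $x_{v,i}$, and a variable $x_{v,i,\sigma,\alpha}$ for each $\sigma\in K$ and $\alpha\in A$.

There are at most $N^C$ variables, for a constant $C$ depending on $r$. Given $n$, take the largest $m$ for which $N^C\le n$, and set the unused variables to 1. Since $N=2^{m^r}$, we have $n\le N^{2C}$ for large $n$. Put $c=1/(10C)$, so that $n^c\le N^{1/5}$.

An instance is drawn from $D_n$ as follows.

1. Draw $\lfloor R/\sqrt H\rfloor$ entries independently from $\nu$, forming a set $X$. Call the variable $x_{v,i,\sigma,\alpha}$ *active* if $T(v,\sigma,\alpha)$ meets $X$.
2. Choose a slot $(v^*,i^*)$ and a function $B:K\to\{0,1\}$, uniformly and independently.
3. In the chosen slot, set the marker to 1 and set $x_{v^*,i^*,\sigma,\alpha}=B(\sigma)$ for all $\sigma,\alpha$.
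4. In every other slot, set the marker to 0, the active variables to independent fair bits, and the remaining variables to 1.

This distribution does not involve $\varphi$. Write $s=s_\varphi$, fix any $\alpha_0\in A$, and let

$$f=\bigvee_{v,i}\left(x_{v,i}\wedge x_{v,i,s(v),\alpha_0}\right).$$

On an instance drawn as above, $f=B(s(v^*))$.

Suppose that $\varphi$ is satisfiable. Take $S$ from Theorem 1, choose answers $\alpha_v$ with $T(v,s(v),\alpha_v)\subseteq S$, and let

$$g=\bigwedge_{v,i}x_{v,i,s(v),\alpha_v}.$$

One variable of $g$ has the value $B(s(v^*))$, so $g\le f$ on every instance that can be drawn. If $X$ misses $S$, all other variables of $g$ equal 1, and $g=f$. The error of $g$ is therefore at most $\lfloor R/\sqrt H\rfloor/R\le H^{-1/2}$. Since $\log H=(\log N)^{1-1/r}$ and $1/r<\gamma$, this is at most $2^{-(\log n)^{1-\gamma}}$ for large $n$.

Suppose now that $\varphi$ is unsatisfiable. Let $x'$ be generated by the same random choices as $x$, except that the bit $B(s(v^*))$ is complemented. Then $x'$ also has distribution $D_n$, and $f(x')\ne f(x)$. We claim that every halfspace $g$ satisfies

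$$\mathbf{Pr}[g(x)\ne g(x')]\le6\delta.\tag{1}$$

Let $w$ be the coefficient vector of $g$. The *weight* of a slot $(v,i)$ is $\max_\alpha|w_{v,i,s(v),\alpha}|$, and its *leading answer* is a fixed $\alpha$ attaining this maximum. Call the $\lceil3\delta|V|J\rceil$ slots of greatest weight *heavy*, breaking ties arbitrarily. Call a question *rich* if at least $\delta J$ of its slots are heavy. More than a fraction $\delta$ of the questions are rich, for otherwise there would be at most $2\delta|V|J$ heavy slots.

Each rich $v$ has an answer $\alpha_v$ that leads in at least $k=\delta J/|A|$ of its heavy slots. The set

$$S=\bigcup_{v\text{ rich}}T(v,s(v),\alpha_v)$$

covers every rich question, so $\nu(S)>H/R$ by Theorem 1. Hence $X$ misses $S$ with probability at most $\exp(-\sqrt H/2)\le\delta$. Also, the chosen slot is heavy with probability at most $4\delta$.

Fix $X$, the chosen slot and $B$ so that neither of these events occurs, and let $w^*$ be the weight of the chosen slot. Then $w\cdot x'-w\cdot x$ is a fixed number of magnitude at most $|A|w^*$. If $w^*=0$, we have $g(x)=g(x')$. Otherwise, $g(x)\ne g(x')$ only if $w\cdot x$ lies in a fixed half-open interval of length at most $|A|w^*$.

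Since $X$ meets $S$, it meets $T(v,s(v),\alpha_v)$ for some rich $v$. This gives at least $k$ active variables in heavy slots whose coefficients have magnitude at least $w^*$. None of them is in the chosen slot, so they are independent fair bits. Fix all other bits. By Fact 1, the probability of landing in the interval is at most $|A|/\sqrt k=N^{-3/4}\le\delta$. This proves (1).

Finally, let $h$ be a function of $\ell\le n^c$ halfspaces. By (1), $h(x)=h(x')$ with probability at least $1-6\ell\delta$, and in that event $h$ errs on one of $x$ and $x'$. So the error of $h$ is at least

$$\frac12-3\ell\delta\ \ge\ \frac12-3N^{-3/10}\ \ge\ \frac12-n^{-c}.\qquad\square$$

COROLLARY 1 *Let $\gamma$, $c$ and $D_n$ be as in Theorem 2, and let $\mathcal H_n$ consist of all boolean circuits applied to at most $n^c$ halfspaces. Unless RP = NP, no polynomial-time algorithm, given a read-once monotone 2-DNF target with $opt(\mathcal T)\le2^{-(\log n)^{1-\gamma}}$ on $D_n$, finds with probability $2/3$ a hypothesis in $\mathcal H_n$ of error at most $1/2-2n^{-c}$.*

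**Proof:** Run the algorithm on the target $f$ constructed from $\varphi$, rejecting if it does not return a member of $\mathcal H_n$ within its time bound. Estimate the error of the hypothesis to within $n^{-c}/3$ by sampling. By Theorem 2 this decides satisfiability with bounded error. Thus NP $\subseteq$ BPP, which implies RP = NP by self-reducibility. □

The theorem of Kearns, Schapire and Sellie follows, already at accuracy $1/4$. Unless NP has polynomial-size circuits, the same proof rules out learners that receive polynomial-length advice from unlimited preprocessing of $D_n$.

The hypothesis class in Theorem 2 cannot be enlarged much. The target is the threshold of a single quadratic polynomial, and every boolean function is a function of $n$ halfspaces. So the degree is best possible, and the number of halfspaces is best possible up to the value of $c$.

## 4. Constructing the covering system

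In this section we prove Theorem 1. Constants may depend on $r$, and $m$ is always sufficiently large. Let $M=6m+6$. Let $F$ be the field with $q$ elements, where $q$ is the least prime exceeding $H^{C_1}$ and $C_1$ is a constant fixed in Section 4.4.

### 4.1. Surfaces and lists

For a tuple $p=(p_1,\dots,p_j)$ of points of $F^M$, and for $a,b\in F^M$, define the *surface*

$$\Gamma(y,z)=\sum_{l=1}^jI_l(y)\,p_l+(a+zb)\prod_{l=1}^j(y-l),\tag{2}$$

where $I_1,\dots,I_j$ are the Lagrange polynomials for the nodes $1,\dots,j$. It has degree at most $j+1$, and $\Gamma(l,0)=p_l$. If $y$ is not a node and $a,b$ are uniform, then $z\mapsto\Gamma(y,z)$ is a uniformly random affine map from $F$ to $F^M$. We always have $j\le r+6$, and we write $Q(p)$ for $(Q(p_1),\dots,Q(p_j))$.

LEMMA 1 *For every integer $\kappa\ge1$ there is a $\kappa'$ such that the following holds when $q\ge H^{\kappa'}$. Suppose each $x\in F^M$ has a list $S(x)\subseteq F$ of size at most $H^2$. Then there is a set $\mathcal Q$ of at most $H^{\kappa'}$ polynomials of degree at most $H^\kappa$, depending only on the lists, with this property.*

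*Fix any $p$, and for each $a,b$ any set $\mathcal P_{a,b}$ of at most $H^\kappa$ bivariate polynomials of degree at most $H^\kappa$. With probability at least $1-H^{-\kappa}$ over uniform $a,b,y,z$, every $P\in\mathcal P_{a,b}$ with $P(y,z)\in S(\Gamma(y,z))$ equals $Q\circ\Gamma$ for some $Q\in\mathcal Q$.*

**Proof:** Put $d=H^\kappa$, $\rho=H^{-2\kappa-3}$ and $\theta=(\rho/2)^{c_0}$. Every requirement on $q$ below holds once $\kappa'$ is large enough.

Let $\mathcal Q$ consist of the polynomials $Q$ of degree at most $d$ with $\mathbf{Pr}_x[Q(x)\in S(x)]\ge\theta/2$. Two such polynomials agree on at most a fraction $d/q$ of the points. If there were $k=\lceil4H^2/\theta\rceil$ of them, the average list size would be at least $k\theta/2-k^2d/q>H^2$. So $|\mathcal Q|<k$.

Let $S'(x)=S(x)\setminus\{Q(x):Q\in\mathcal Q\}$. We claim that, for any choice of one polynomial $P_{a,b}$ of degree at most $d$ for each $a,b$,

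$$\mathbf{Pr}[P_{a,b}(y,z)\in S'(\Gamma(y,z))]\le3H^2\rho.\tag{3}$$

Suppose not. Then there is a value of $y$, not a node, for which the conditional probability is at least $2H^2\rho$. Order each list $S'(x)$. For some index $\iota\le H^2$, the value $P_{a,b}(y,z)$ is the $\iota$th member of its list with probability at least $2\rho$. Define $g(x)$ to be the $\iota$th member of $S'(x)$ if there is one, and $x_1^{d+1}$ otherwise.

Since $b=0$ has probability at most $\rho$, the function $g$ satisfies the hypothesis of Fact 2. So some $Q$ of degree at most $d$ agrees with $g$ on a fraction $\theta$ of the points. It agrees with $x_1^{d+1}$ on at most a fraction $(d+1)/q\le\theta/2$. Therefore $Q(x)\in S'(x)$ on at least a fraction $\theta/2$. This puts $Q$ in $\mathcal Q$, contradicting the definition of $S'$, and proves (3).

If $P_{a,b}$ differs from every $Q\circ\Gamma$ with $Q\in\mathcal Q$, it agrees with one of them at $(y,z)$ with probability at most $k(j+1)d/q\le H^2\rho$. Now enumerate each $\mathcal P_{a,b}$, and sum this bound and (3) over its at most $d$ members. The total failure probability is at most $4dH^2\rho\le H^{-\kappa}$. □

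### 4.2. Testing a formula with five values

We next reduce satisfiability to an identity involving five values of one polynomial. The test for vanishing on a grid follows Ben-Sasson and Sudan (2008). Packing its certificate into a single polynomial is a device also used by Amireddy, Behera, Srinivasan, Sudan and Willumsgaard (2025).

Let $[H]=\{0,\dots,H-1\}\subseteq F$, and name the variables of $\varphi$ by points of $[H]^m$. Write $u\in F^{3m+3}$ as $(u_1,u_2,u_3,e_1,e_2,e_3)$ with $u_i\in F^m$. On $[H]^{3m+3}$, let $\chi(u)=1$ if $\varphi$ contains the clause "$u_1$ has value $e_1$, or $u_2$ has value $e_2$, or $u_3$ has value $e_3$," and let $\chi(u)=0$ otherwise. Extend $\chi$ to a polynomial of degree less than $H$ in each coordinate.

Let $Z(u)$ be obtained by applying $y\mapsto\prod_{l\in[H]}(y-l)$ to each coordinate of $u$. Define five points of $F^M$, padded with zeros as necessary:

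$$p(u)=\big((u,Z(u)),\ (u,0),\ (u_1,0),\ (u_2,0),\ (u_3,0)\big).$$

For $\sigma\in F$, consider the equation

$$t_1-t_2=\sigma\,(t_3-e_1)(t_4-e_2)(t_5-e_3).\tag{4}$$

We say that $Q$ *passes at* $u$ if (4) holds with $(t_1,\dots,t_5)=Q(p(u))$ and $\sigma=\chi(u)$. Note that $\varphi$ enters only through $\sigma$.

LEMMA 2 *If $\varphi$ is satisfiable, some polynomial of degree $O(mH)$ passes at every $u$. If $\varphi$ is unsatisfiable and $d\ge1$, a polynomial of degree at most $d$ passes at a fraction $O(dmH/q)$ of the points $u$.*

**Proof:** Extend a satisfying assignment to a polynomial $W$ on $F^m$ of degree less than $H$ in each coordinate. The polynomial $G(u)=\chi(u)\prod_{i=1}^3(W(u_i)-e_i)$ vanishes on $[H]^{3m+3}$. Dividing successively by the coordinates of $Z$ gives $G=\sum_lZ_lG_l$ with $\deg G_l=O(mH)$. There is no remainder, because the remainder has degree less than $H$ in each coordinate and vanishes on the grid. The polynomial $Q(u,u')=W(u_1)+\sum_lu'_lG_l(u)$ then passes everywhere.

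Conversely, let $\varphi$ be unsatisfiable and let $Q$ have degree at most $d$. Assign to each variable $x\in[H]^m$ the value $Q(x,0)$ if this is 0 or 1, and 0 otherwise. Some clause is falsified. At the corresponding $u$, the left side of (4) is zero because $Z(u)=0$, and the right side is nonzero. The difference of the two sides is thus a nonzero polynomial in $u$ of degree $O(dmH)$, and the Schwartz–Zippel lemma applies. □

### 4.3. Reducing the degree

Let $L=r+1$. We construct classes $\mathcal C_0,\dots,\mathcal C_L$ of polynomials on $F^M$, and maps $\Psi_0,\dots,\Psi_{L-1}:F^2\to F^M$ of degree at most $H^2$, such that:

- $\mathcal C_0$ contains the polynomial of Lemma 2;
- $\mathcal C_L$ consists of the homogeneous linear polynomials;
- for every $i<L$, every $Q\in\mathcal C_i$ and every surface $\Gamma$, there is a $Q'\in\mathcal C_{i+1}$ with $Q\circ\Gamma=Q'\circ\Psi_i$.

For $0\le i\le r-1$, put $H_i=2^{m^{r-1-i}}$. The class $\mathcal C_i$ will be given by a degree bound $O(mH_i)$. If $i\le r-2$, then $Q\circ\Gamma$ has degree less than $H_i^2=H_{i+1}^{2m}$. Let $\Psi_i$ list the powers $y^{H_{i+1}^l}$ and $z^{H_{i+1}^l}$ for $0\le l<2m$. Writing exponents in base $H_{i+1}$ produces a $Q'$ of degree at most $4mH_{i+1}$.

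If $i=r-1$, then $Q\circ\Gamma$ has degree $O(m)$. The same substitution in base 2, with $O(\log m)$ digits, produces degree $O(\log m)$, and this bound defines $\mathcal C_r$. If $i=r$, only $O(\log^2m)$ monomials can occur in $Q\circ\Gamma$, and we let $\Psi_r$ list them all, including 1. Unused coordinates of each $\Psi_i$ are zero.

### 4.4. Proof of Theorem 1

*Paths and entries.* A *path* consists of $u\in F^{3m+3}$ and, for each level $0\le i\le L$, elements $a_i,b_i\in F^M$ and $y_i,z_i\in F$. The set $\Omega$ of paths has size $q^{O(m)}=N^{O(1)}$. We add an unused coordinate if necessary to make $|\Omega|$ a square.

A path determines tuples $p^i$ of $j_i=5+i$ points. Start with $p^0=p(u)$. Let $\Gamma_i$ be the surface defined by $p^i,a_i,b_i$, and for $i<L$ put

$$p^{i+1}=\big(\Psi_i(1,0),\dots,\Psi_i(j_i,0),\ \Psi_i(y_i,z_i)\big).$$

Define *histories* by letting $\tau_0$ be empty and $\tau_{i+1}=(\tau_i,p^i,a_i,b_i)$. It is important that $\tau_{i+1}$ does not include $y_i$ or $z_i$. The path visits the *cells*

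$$c_i=(\tau_i,\Gamma_i(y_i,z_i))\quad(0\le i\le L),\qquad c_{L+1}=\tau_{L+1}.$$

Let $\Sigma=F^{j_L+2}$ and $R=|\Sigma|$, and regard $F$ as a subset of $\Sigma$. An entry is a cell paired with a value in $\Sigma$. To sample from $\nu$, choose a uniform path, a uniform one of its $L+2$ cells, and a uniform value.

A *reply* is an element $(t_1,\dots,t_{j_L},t',t'')$ of $\Sigma$. Its *polynomial* is the expression (2) with the scalars $t_l,t',t''$ in place of $p_l,a,b$. On a given path, a reply specifies $L+2$ entries:

- for $i<L$, the cell $c_i$ receives $t_{j_i+1}$;
- the cell $c_L$ receives the value of the reply's polynomial at $(y_L,z_L)$;
- the cell $c_{L+1}$ receives the reply itself.

A reply is *valid for* $\sigma$ if it satisfies (4). Since (4) determines $t_1$ from the other coordinates, there are exactly $R/q$ such replies for each path and each $\sigma$. A set $S$ of entries *covers a path* if it contains all entries of some reply valid for $\chi(u)$.

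*The satisfiable case.* Let $Q_{\tau_0}$ be the polynomial of Lemma 2. Using Section 4.3, assign to each history $\tau_{i+1}$ with $i<L$ a polynomial in $\mathcal C_{i+1}$ satisfying $Q_{\tau_{i+1}}\circ\Psi_i=Q_{\tau_i}\circ\Gamma_i$. This is possible because $\tau_{i+1}$ determines $\tau_i$ and $\Gamma_i$. Give each cell $(\tau_i,x)$ the value $Q_{\tau_i}(x)$, and give each cell $\tau_{L+1}$ the value

$$\big(Q_{\tau_L}(p^L),\ Q_{\tau_L}(a_L),\ Q_{\tau_L}(b_L)\big).$$

The resulting set $S$ has one entry per cell, so $\nu(S)=1/R$.

On any path, take the value of its last cell as the reply. For $i<L$, the tuple $Q_{\tau_{i+1}}(p^{i+1})$ consists of $Q_{\tau_i}(p^i)$ followed by the value of $c_i$. So the reply begins with $Q_{\tau_0}(p(u))$, is valid for $\chi(u)$, and gives the correct value to every $c_i$ with $i<L$. By linearity its polynomial is $Q_{\tau_L}\circ\Gamma_L$, so it is correct at $c_L$ too. Thus $S$ covers every path.

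*The unsatisfiable case.* Let $\nu(S)\le H/R$. We show that $S$ covers at most a fraction $(L+4)/H$ of the paths.

View $S$ as giving a list of values to each cell. The expected total size of the lists on a random path is at most $(L+2)H$. Empty every list of size greater than $H^2$. By Markov's inequality, this affects at most a fraction $(L+2)/H$ of the paths. Call a reply *listed* on a path if all its entries lie in the remaining lists.

We prove the following statement by downward induction on $i$.

> For every integer $\kappa\ge1$ there is a constant $\kappa_i$ such that, when $q\ge H^{\kappa_i}$, each history $\tau_i$ has a set $\mathcal Q_{\tau_i}$ of at most $H^{\kappa_i}$ polynomials of degree at most $H^{\kappa_i}$ with this property. Fix $u$ and the choices at levels $0,\dots,i-1$. With probability at least $1-H^{-\kappa}$ over the rest of the path, every listed reply satisfies $(t_1,\dots,t_{j_i})=Q(p^i)$ for some $Q\in\mathcal Q_{\tau_i}$.

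First we find a set $\mathcal P$ of bivariate polynomials, depending only on $\tau_{i+1}$, with the following property. Except with probability $H^{-\kappa-1}$, every listed reply has a $P\in\mathcal P$ such that $P(l,0)=t_l$ for $l\le j_i$, and $P(y_i,z_i)$ is the value that the reply gives to $c_i$.

- For $i=L$, take the polynomials of the replies in the list of the cell $\tau_{L+1}$.
- For $i<L$, apply the inductive hypothesis with $\kappa+1$, and take $\mathcal P=\{Q'\circ\Psi_i:Q'\in\mathcal Q_{\tau_{i+1}}\}$. The property follows from the definition of $p^{i+1}$.

In both cases the size of $\mathcal P$ and the degrees of its members are at most $H^{\kappa''}$ for a constant $\kappa''\ge\kappa+1$. With the earlier choices fixed, $\mathcal P$ depends only on $(a_i,b_i)$.

Now apply Lemma 1, with parameter $\kappa''$, to the field elements in the lists of the cells $(\tau_i,x)$. Let $\mathcal Q_{\tau_i}$ be the resulting set. Except with further probability $H^{-\kappa-1}$, each $P$ that arises from a listed reply equals $Q\circ\Gamma_i$ for some $Q\in\mathcal Q_{\tau_i}$. Then $t_l=P(l,0)=Q(p^i_l)$ for $l\le j_i$. The two failure probabilities sum to at most $H^{-\kappa}$, which completes the induction.

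Take $i=0$ and $\kappa=1$, and fix $C_1=2\kappa_0+3$. The set $\mathcal Q_{\tau_0}$ does not depend on $u$. By Lemma 2, the probability that any of its members passes at $u$ is $O(mH^{2\kappa_0+1}/q)\le1/H$. Adding this to the failure probability $1/H$ of the statement above, and to the fraction of paths affected by emptying lists, gives the bound $(L+4)/H$.

*The covering system.* Let $V$ be the set of walks with $m$ vertices in the graph that Fact 3 puts on $\Omega$. Let $K=F^m$ and $A=\{1,\dots,R/q\}^m$. Given $(v,\sigma,\alpha)$, take on the $l$th path of $v$ the $\alpha_l$th reply valid for $\sigma_l$. Let $T(v,\sigma,\alpha)$ be the set of all entries of these $m$ replies. These objects are independent of $\varphi$ and can be constructed in time $H^{O(m)}=N^{O(1)}$.

Let $s_\varphi(v)$ list the values $\chi(u)$ for the $m$ paths of $v$. A set covers $v$ exactly when it covers each of these paths. This gives the first assertion of the theorem. For the second, Fact 3 bounds the fraction of covered questions by

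$$\left(\frac{L+5}{H}\right)^m=\frac{(L+5)^m}{N}\le N^{-1/2}.\qquad\square$$

## 5. Product distributions

The distribution in Theorem 2 is fixed, but its coordinates are highly dependent. We now show that independence does not make it easy to find a nearly optimal conjunction.

Let $D$ be a product distribution with rational parameters $p_i=\mathbf{Pr}[x_i=0]\in[p,1/2]$, where $p>0$. The upper bound of $1/2$ can always be arranged by negating variables. For $\epsilon\le1/2$, let $\mathcal N$ be the number of conjunctions that are satisfied with probability at least $\epsilon$. These can be listed by adding one literal at a time, and every other conjunction is within $\epsilon$ of the constant 0. So exhaustive search achieves accuracy $2\epsilon$ in time $\mathcal N\cdot\mathrm{poly}(n,1/\epsilon)$.

At polynomially finer accuracy, the problem can encode satisfiability on about $\log\mathcal N$ variables.

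THEOREM 3 *There is an absolute constant $C$ with the following property. Let $\beta=\epsilon p/n$, and suppose no point has probability greater than $\beta^C$ under $D$. Let $\varphi$ be a 3-CNF formula on at most $(\log\mathcal N)/C-C\log n$ variables. In randomized time polynomial in $1/\beta$ and the input length, one can construct a list of pairs $(f,\theta)$, each $f$ a decision tree, such that with probability at least $9/10$:*

1. *If $\varphi$ is satisfiable, then $opt(\mathcal T)\le\theta$ for some pair.*
2. *If $\varphi$ is unsatisfiable, then $opt(\mathcal T)\ge\theta+\beta^C$ for every pair.*

**Proof:** We divide the variables into blocks, so that choosing one variable per block names an assignment to $\varphi$. This grouping is standard in lower bounds based on the exponential time hypothesis. We then build a target whose correlation with a conjunction rewards satisfying assignments.

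*Blocks.* Put $\lambda_i=-\ln(1-p_i)\in[p,\ln2]$ and $\lambda(U)=\sum_{i\in U}\lambda_i$. Sort the variables by increasing $\lambda_i$ and deal them alternately into two halves. By hypothesis, each half has total at least $(C/2)\ln(1/\beta)-1$.

Call $U$ *light* if $\lambda(U)\le\ln(1/\epsilon)$. A conjunction counted by $\mathcal N$ is determined by four light sets, namely its positive and its negative variables in each half. So one half $I$ has at least $\mathcal N^{1/4}$ light subsets.

Let $\pi_i$ be the probability that $i$ belongs to a uniformly random light subset of $I$. Subsets of light sets are light, so $\pi_i\le1/2$. Also $\sum_i\pi_i\lambda_i\le\ln(1/\epsilon)$, and subadditivity of entropy gives

$$\tfrac14\log\mathcal N\le\sum_{i\in I}\pi_i\log(e/\pi_i).$$

Cut $I$, in sorted order, into consecutive blocks $G_1,\dots,G_k$ of $\pi$-mass in $[1,3/2)$, followed by a remainder of mass less than 1. Each block has at least two members. By concavity, $G_l$ contributes $O(\log|G_l|)$ to the sum above, and the remainder contributes $O(\log n)$. Moreover, $\max_{i\in G_l}\lambda_i\le\sum_{i\in G_{l+1}}\pi_i\lambda_i$ for $l<k$. Hence

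$$\sum_l\lfloor\log|G_l|\rfloor\ge\Omega(\log\mathcal N)-O(\log n),\qquad\sum_l\max_{i\in G_l}\lambda_i\le\ln(2/\epsilon).\tag{5}$$

A half and blocks satisfying (5) can be found without knowing $\pi$. For each prefix of each half and each value of the first sum, dynamic programming minimizes the second sum.

Distribute the variables of $\varphi$ among the blocks, at most $\lfloor\log|G_l|\rfloor$ to block $G_l$. Label the members of each block with assignments to its variables, using every assignment. Call a set of at most three indices from distinct blocks *bad* if their labels falsify a clause. Let $\Phi$ be the multilinear polynomial that agrees on $\{0,1\}^I$ with

$$\sum_l\Big(1-\sum_{i\in G_l}z_i\Big)^2+\sum_{U\text{ bad}}\ \prod_{i\in U}z_i.$$

Its degree is at most 3, and its coefficients have total magnitude at most $4n^3$. If $\varphi$ is unsatisfiable, $\Phi\ge1$ on $\{0,1\}^I$. Otherwise $\Phi(\mathbf 1_U)=0$ for some $U$ consisting of one member of each block.

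*A real-valued target.* Put $\delta=p^3/(4n^3)$. For each multiple $\Lambda$ of $\delta/4$ in $[0,\ln(2/\epsilon)]$, define

$$P(z)=1-\Lambda+\sum_{i\in I}\lambda_iz_i-\delta\,\Phi(z).$$

On $[-1/p,1]^I$, every partial derivative of $P$ is at least $p-4n^3\delta/p^2=0$.

Regard $P$ as a function of $x$ by substituting $z_i=(x_i-1+p_i)/p_i$. Then $z_i$ has mean 0, equals 1 when $x_i=1$, and lies in $[-1/p,0)$ when $x_i=0$. Let $g$ be a conjunction over $I$ whose set of positive variables is $U$. By multilinearity and monotonicity,

$$\mathbf E[gP]\le e^{-\lambda(U)}\max\{0,P(\mathbf 1_U)\}.$$

If $g$ is monotone, then $\mathbf E[gP]=e^{-\lambda(U)}P(\mathbf 1_U)$.

Suppose $\varphi$ is unsatisfiable. Then $P(\mathbf 1_U)\le1+\lambda(U)-\Lambda-\delta\le e^{\lambda(U)-\Lambda-\delta}$, so $\mathbf E[gP]\le e^{-\Lambda-\delta}$ for every $g$ and $\Lambda$.

Suppose $\varphi$ is satisfiable, and take $U$ with one member per block and $\Phi(\mathbf 1_U)=0$. By (5), some $\Lambda$ satisfies $\Lambda\le\lambda(U)\le\Lambda+\delta/4$. For this $\Lambda$, the monotone conjunction over $U$ has $\mathbf E[gP]\ge e^{-\Lambda-\delta/4}$. The two bounds differ by at least $\epsilon\delta/4$.

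*A boolean target.* In the expansion of $P$ in $\pm1$-valued parities of $x$, the coefficients have total magnitude at most $2+\Lambda+n/p\le B$, where $B=3/\beta$. So $P/B$ is the mean of a distribution on signed parities of at most three variables.

Build a decision tree on the other half of the variables by reading them in order, stopping as soon as the current node has probability at most $\xi$. Each leaf has probability at least $p\xi$, so there are at most $1/(p\xi)$ leaves. At each leaf attach an independent signed parity from the distribution above. Let $f$ be the resulting tree, with $-1$ read as 0.

The error of a conjunction $g$ is $\mathbf{Pr}[f=1]-\mathbf E[g(2f-1)]$. Write $g=g_I\wedge g'$ according to the two halves. Over the choice of $f$, the quantity $\mathbf E[g(2f-1)]$ has mean $\mathbf{Pr}[g'=1]\,\mathbf E[g_IP]/B$. It is a sum of independent terms, one per leaf, each bounded in magnitude by the probability of its leaf.

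Put $\Delta=\epsilon\delta/(16B)$. By Hoeffding's inequality, a deviation of $\Delta$ has probability at most $2\exp(-\Delta^2/(2\xi))$. If $\xi$ is a sufficiently high fixed power of $\beta$, then with probability $9/10$ no such deviation occurs for any of the $3^n$ conjunctions and any $\Lambda$. For large $C$, the tree stops before it runs out of variables.

Now take $\theta=\mathbf{Pr}[f=1]-e^{-\Lambda-\delta/4}/B+\Delta$. The first assertion holds, and the second holds with a gap of $2\Delta$. For large $C$ this is at least $2\beta^C$, which leaves room to compute all real numbers to polynomially many bits. □

The *randomized exponential time hypothesis* (Impagliazzo & Paturi, 2001) implies that satisfiability of 3-CNF formulas on $k$ variables has no bounded-error algorithm running in time $2^{o(k)}$.

COROLLARY 2 *There is a constant $C'$ for which the following hold for learning conjunctions by conjunctions with accuracy $n^{-C'}$, when the target is a given DNF formula of size at most $n^{C'}$.*

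1. *On the product distribution with every $p_i=1/\lceil\sqrt n\rceil$, there is no polynomial-time learner unless RP = NP.*
2. *On the uniform distribution, time $n^{O(\log n)}$ suffices. Time $n^{o(\log n)}$ does not, under the randomized exponential time hypothesis.*

**Proof:** A decision tree is a DNF formula with one term per positive leaf. We run the learner repeatedly on each target from Theorem 3 and compute the errors of its outputs exactly. This decides whether $\varphi$ is satisfiable.

For the first distribution, $\epsilon=1/2$ gives $\log\mathcal N=\Omega(\sqrt n)$. For the uniform distribution, $\epsilon=1/n$ gives $\log\mathcal N=\Theta(\log^2n)$, so a formula on $k$ variables needs only $n=2^{O(\sqrt k)}$. In both cases $1/\beta$ is polynomial in $n$, and the condition on point probabilities holds. The upper bound is exhaustive search. □

Here the restriction on hypotheses is essential. On the uniform distribution, the algorithm of Gopalan, Kalai and Klivans (2008) uses membership queries to compete with every conjunction in polynomial time, but its output is not a conjunction.

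## 6. Open Problems

The error of the best conjunction in Theorem 2 is not quite inverse polynomial. Can it be reduced to $n^{-c}$, assuming only RP $\ne$ NP?

Our exponent $c$ is small. Is the problem still hard for functions of $n^{1-\alpha}$ halfspaces, for every $\alpha>0$?

Finally, Theorem 2 gives a nearly maximal gap on an artificial distribution, while Theorem 3 gives a small gap on natural ones. It would be interesting to know which properties of a fixed distribution decide whether weak agnostic learning on it is tractable.
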